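# Posterior Inference with Interval Censored Data is NP-Hard for Every Prior with Near-Parametric Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** With binary response data, a nonparametric prior can both learn quickly and have a posterior that is computable in polynomial time. We show that no prior retains both properties when the responses are interval censored, unless NP = RP. Call a prior on the distributions over the unit interval *thick* if its log marginal likelihood falls short of the maximised log likelihood by at most $n^{o(1)}\sum_t\ell(t)^A$, for some constant $A$. Here $n$ is the sample size, $t$ runs over the distinct inspection times and $\ell(t)$ is the number of binary digits of $t$. Examples include Dirichlet and Pitman–Yor processes with uniform base measure, and Pólya trees and quantile pyramids with the usual parameters. We prove that for every thick prior, approximating the marginal likelihood is NP-hard under randomised reductions, and so is computing the posterior mean of the distribution function to inverse polynomial accuracy. The result concerns worst-case data, and assumes nothing about how the prior is constructed. The main idea is to scatter many copies of a combinatorial problem over the inspection times by a random permutation, which makes an arbitrary prior act symmetrically.

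**MSC2020 subject classifications:** Primary 62N01, 62G05; secondary 68Q17.

**Keywords:** Bayesian nonparametrics, interval censoring, binary response data, marginal likelihood, regret, computational complexity.

## 1 Introduction

The time of an event is often known only through a few inspections. One inspection per subject gives a binary response, as in bioassay and current status data. Two inspections give a response with three categories, and the event time is then interval censored. The nonparametric maximum likelihood estimator (MLE) solves a convex optimisation problem in both cases (Turnbull, 1976).

Bayesian work on such data goes back to Antoniak (1974), who used the Dirichlet process of Ferguson (1973). For this prior, Doss (1994) developed a sampling scheme, and Ghosal and van der Vaart (2007) obtained contraction rates. Christensen (2024) gave an importance sampler for binary responses which applies to any prior that can be simulated. Its weights are permanents, and he asked for a way to estimate the permanents arising from interval censored and polychotomous responses, so that the method could be extended to them. These permanents are #P-complete to evaluate (Liu and Meng, 2026), although they can be approximated in polynomial time (Jerrum et al., 2004). Neither fact tells us whether the posterior itself is within reach.

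Hardness results for Bayesian inference usually either treat the model as part of the input (Dagum and Luby, 1993) or concern one family of priors. The closest to our setting is that of Sontag and Roy (2011), who showed that sampling mixture weights is NP-hard under a Dirichlet prior with very small parameters. Such results leave the statistician an obvious remedy, namely to choose another prior.

In this paper, we show that the remedy fails for interval censored data. We impose a single statistical requirement: the prior should predict nearly as well as the MLE does in hindsight, at a near-parametric cost per inspection time. Every prior meeting this requirement has a posterior that is NP-hard to compute in the worst case, by any method. The prior may be discrete or absolutely continuous, and need not have any independence, symmetry or conjugacy. The same statistical performance is attainable in polynomial time if the prior may depend on the inspection times. The obstruction therefore comes from using one random distribution for all designs.

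The difficulty in the proof is that an arbitrary prior offers no formula to work with. We use the data to ask for jumps of the distribution function in very short, randomly placed intervals. Every prior must pay for such jumps, while a thick prior cannot pay too much. Random permutations turn this unknown cost into a symmetric one, which lets us compare the vertex cover numbers of two graphs. We then make a chain of comparisons at different scales and read the answer from the position of the largest drop in cost.

Some ingredients are borrowed. The aim is similar to that of Papadimitriou et al. (2008), who proved hardness for all sufficiently accurate truthful mechanisms, by a different argument. Our encoding of vertex covers is based on the doubling construction of Nemhauser and Trotter (1975), and the chain of comparisons is a hybrid argument of the kind used in cryptography.

Section 2 defines thick priors, gives examples and states the main theorem. In Section 3, we construct data sets from graphs, and in Section 4, we compare their marginal likelihoods. The theorem is proved in Section 5. Section 6 discusses its limitations.

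## 2 Thick priors

### 2.1 Model

Let $P\sim\Pi$ be a random probability distribution on $(0,1]$, with cumulative distribution function (cdf) $F$. Given $P$, the latent event times are independent with law $P$. A *data set* is a list $\mathcal B=(B_1,\dots,B_n)$ of non-empty intervals $B_i=(l_i,r_i]$ with dyadic rational endpoints, recording that the $i$th event time lies in $B_i$. It consists of *binary responses* if $l_i=0$ or $r_i=1$ for every $i$. As input to an algorithm, the intervals are listed one by one, with endpoints in binary.

Write $T(\mathcal B)$ for the set of endpoints in $(0,1)$, and $\ell(t)$ for the least $\ell\ge0$ such that $2^\ell t$ is an integer. The likelihood, the marginal likelihood and the *regret* are

$$L(P)=\prod_{i=1}^nP(B_i),\qquad Z(\mathcal B)=\int L(P)\,\mathrm d\Pi(P),\qquad R(\mathcal B)=\log\frac{L(\hat P)}{Z(\mathcal B)},$$

where $\hat P$ is an MLE. Thus $R$ is the total logarithmic loss of the successive Bayesian predictions, in excess of that of the best distribution in hindsight. Differentiating $\log L$ at $\hat P$ in the direction of any $P$ gives

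$$\sum_{i=1}^n\frac{P(B_i)}{\hat P(B_i)}\le n. \tag{2.1}$$

Taking $P$ to be a point mass shows that $\hat P(B_i)\ge1/n$ for all $i$.

### 2.2 Regret and prior mass

The likelihood depends on one parameter per inspection time, so the parametric benchmark for the regret is of order $|T(\mathcal B)|\log n$. Some dependence on the number of digits is unavoidable, since among the $2^\ell$ dyadic intervals of length $2^{-\ell}$, one has marginal likelihood at most $2^{-\ell}$. The following definition leaves room on both counts.

**Definition 2.1.** *A prior $\Pi$ is* thick *if there is a constant $A$ such that for every $\varepsilon>0$, there is a constant $C$ with*

$$R(\mathcal B)\le Cn^{\varepsilon}\sum_{t\in T(\mathcal B)}\ell(t)^A\quad\text{for all data sets }\mathcal B. \tag{2.2}$$

**Proposition 2.1.** *The following are equivalent.*

*(i) $\Pi$ is thick.*

*(ii) The condition in Definition 2.1 holds for binary response data.*

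*(iii) There is a constant $A$ such that for every $\varepsilon>0$, there is a constant $C$ with*

$$-\log\Pi\big(|F(t)-y_t|\le\delta\text{ for all }t\in T\big)\le C\left(\frac{|T|}{\delta}\right)^{\varepsilon}\sum_{t\in T}\ell(t)^A \tag{2.3}$$

*for all finite sets $T\subset(0,1)$ of dyadic rationals, all $y_t\in[0,1]$ non-decreasing in $t$, and all $\delta\in(0,1)$.*

*Proof.* Clearly (i) implies (ii). Assume (ii), let $\varepsilon\le1/5$, let $T$ be non-empty, and put $\Lambda=\sum_{t\in T}\ell(t)^A$ and $M=\lceil\{4(C+1)\Lambda^2/\delta^2\}^2\rceil$. Consider $M$ binary responses at each $t\in T$, of which $\lfloor My_t\rfloor$ are $(0,t]$. Their regret satisfies

$$R\le C(|T|M)^\varepsilon\Lambda\le C\Lambda^2\sqrt M\le M\delta^2/2-1.$$

Outside the event in (2.3), some $F(t)$ differs from the observed frequency by at least $\delta/2$. There, Pinsker's inequality gives $L(P)/L(\hat P)\le e^{-M\delta^2/2}\le e^{-R-1}$. The event therefore has probability at least $e^{-R}-e^{-R-1}\ge e^{-R-1}$. Finally, $R+1=O\{(\Lambda/\delta)^{5\varepsilon}\Lambda\}$, and $\Lambda^{1+5\varepsilon}\le|T|^{5\varepsilon}\sum_t\ell(t)^{2A}$ by Hölder's inequality. This proves (iii).

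Now assume (iii), and apply it to the cdf of $\hat P$, with $T=T(\mathcal B)$ and $\delta=1/(4n^2)$. On the event in (2.3), we have $P(B_i)\ge\{1-1/(2n)\}\hat P(B_i)$ for all $i$, so $L(P)\ge L(\hat P)/2$. Since $|T|\le2n$, this gives (i). □

We next verify thickness for some standard models. A Pólya tree (Lavine, 1992) repeatedly halves intervals and divides their mass in random proportions. A quantile pyramid (Hjort and Walker, 2009) repeatedly halves their mass and divides their length in random proportions. In both cases, we take the proportions to be independent, with law $\mathrm{Beta}(\alpha_i,\alpha_i)$ at depth $i$.

**Proposition 2.2.** *The following priors are thick.*

*(a) Dirichlet and Pitman–Yor processes with uniform base measure, discount $\sigma\in[0,1)$ and strength $\alpha>-\sigma$.*

*(b) Pólya trees and quantile pyramids for which $\alpha_i$ and $\log(1/\alpha_i)$ are bounded above by a polynomial in $i$.*

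*(c) Any mixture giving positive weight to a thick prior.*

*Proof.* (a) Let $I_j$ be the cells into which $T=T(\mathcal B)$ divides $(0,1]$. Expand $L(P)$ as a sum of monomials $\prod_jP(I_j)^{n_j}$. Each is at most $\prod_jn_j!/n!$. Suppose that $k$ of the $n_j$ are positive, and take products over these. By the partition formula of Pitman (1995), the prior mean of the monomial is at least

$$\frac{\prod_{i=1}^{k-1}(\alpha+i\sigma)}{(\alpha+1)_{n-1}}\prod_j(1-\sigma)_{n_j-1}|I_j|,$$

where $(x)_n$ is the rising factorial. Now $\alpha+i\sigma\ge\alpha+\sigma>0$, $(1-\sigma)_{n_j-1}\ge(1-\sigma)n_j!/n^2$ and $(\alpha+1)_{n-1}\le n!\,(en)^{|\alpha|}$. Also, $\sum_j\log(1/|I_j|)\le2\sum_t\ell(t)$. Hence $R\le2\sum_t\ell(t)+O(|T|\log 2n)$.

(b) We verify (2.3). The beta function satisfies $\mathrm B(\alpha,\alpha)\le2/\alpha$. Integrating over the middle half of an interval $I\subset[0,1]$ therefore gives

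$$\mathbb P\{\mathrm{Beta}(\alpha,\alpha)\in I\}\ge\alpha(|I|/8)^{1+\alpha}. \tag{2.4}$$

For the Pólya tree, choose proportions for which $F(t)=y_t$ on $T$. The value $F(t)$ depends on one proportion at each depth $i\le\ell(t)$, and is 1-Lipschitz in each. It suffices that these lie within $\delta2^{-i}$ of the chosen values. By (2.4), the left side of (2.3) is $O\{\log(2/\delta)\sum_t\ell(t)^A\}$ for some $A$.

For the quantile pyramid, let $d=\lceil\log_2(1/\delta)\rceil$, and number the intervals at depth $d$ from zero. It suffices that each $t\in T$ lies in the interior of interval number $\min(\lfloor2^dy_t\rfloor,2^d-1)$. Whenever an interval containing points of $T$ is divided, this prescribes in which of the gaps formed by these points the division must fall. We require it to fall in the middle third of that gap.

Let $\gamma_t$ be the distance from $t$ to the nearest other point of $T\cup\{0,1\}$. By induction, after $i$ divisions, $t$ is at least $\gamma_t3^{-i}$ from both ends of its interval. Each requirement at depth $i$ thus confines a proportion to an interval of length at least $\gamma_t3^{-i}$, where $t\in T$ is adjacent to the gap. Each $t$ is used at most once per depth, and $\sum_t\log(1/\gamma_t)\le3\sum_t\ell(t)$. By (2.4), the left side of (2.3) is at most a polynomial in $d$ times $\sum_t\ell(t)$.

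(c) This is immediate from (2.3). □

Part (b) includes the common choice $\alpha_i=ci^2$ for Pólya trees, as well as the quantile pyramid with $\alpha_i$ proportional to $i^3$ used by Christensen (2024).

### 2.3 The cost of posterior inference

We can now state the main result. Recall that NP = RP would give randomised polynomial-time algorithms for all NP-complete problems.

**Theorem 2.1.** *Let $\Pi$ be any thick prior. Suppose that there is a randomised algorithm which performs either of the following tasks, with success probability at least $2/3$ on every input.*

*(a) Given $\mathcal B$, compute $\log Z(\mathcal B)$ to within $n^{1/53}$, in time polynomial in the size of $\mathcal B$.*

*(b) Given $\mathcal B$, $t\in T(\mathcal B)$ and $\delta>0$, compute $\mathbb E[F(t)\mid\mathcal B]$ to within $\delta$, in time polynomial in $1/\delta$ and the size of $\mathcal B$.*

*Then* NP = RP.

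Since a posterior mean can be estimated by averaging, part (b) also covers approximate sampling of $F(t)$ from the posterior.

The theorem involves three requirements: interval censored data are allowed, one prior serves all designs, and this prior is thick. The following remarks use standard methods to show that any two of them are compatible with polynomial time. In each case, a posterior mean of $F(t)$ is a ratio of two marginal likelihoods.

**Remark.** *Suppose that only binary responses are allowed, at times $t_1<\dots<t_k$. Take a Dirichlet process with uniform base measure and rational strength. Then $S_j=1-F(t_j)$ is a product $V_1\cdots V_j$ of independent beta variables. The likelihood is a product of polynomials in the individual $S_j$. Integrating out $V_k,V_{k-1},\dots$ in turn only involves univariate polynomials of degree at most $n$, so $Z(\mathcal B)$ can be computed exactly in polynomial time.*

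**Remark.** *Suppose that the prior may depend on the design. The uniform prior on the masses of the $|T(\mathcal B)|+1$ cells has regret at most $|T(\mathcal B)|\log(n+1)$ (Cover and Ordentlich, 1996). Its posterior is log-concave, so sampling and integration take polynomial time (Lovász and Vempala, 2006).*

**Remark.** *Suppose that thickness is dropped. Choose $b\ge1$ with probability $2^{-b}$, and let $P$ be a histogram with $b$ equal bins and uniformly distributed masses. This prior has full weak support. Since $Z(\mathcal B)\ge\frac12\prod_i|B_i|$, only polynomially many values of $b$ matter, and each gives a log-concave integral. The regret is at most $2^{\ell}\log(2n+2)$, where $\ell=\max_t\ell(t)$. Thus tractable priors exist if $\ell(t)^A$ is replaced by $2^{\ell(t)}$ in (2.2).*

## 3 Construction

From now on, fix a thick prior $\Pi$ and an integer $A\ge1$ for which both (2.2) and (2.3) hold. Let $m$ be an integer, which will be the number of vertices of a graph. All statements below are for $m$ larger than a constant depending on $\Pi$. Put

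$$J=m^3,\quad\kappa=m^{3A+1},\quad s=\lceil\log_{4/3}\kappa\rceil,\quad G=4^sm,\quad N=16^sm,$$

$$\theta=N^{10},\quad\Theta=N^{11},\quad W=2N^{55},\quad K=(2s+2)GW,\quad\rho=K^{-8},\quad\Delta=K^{-25}.$$

We have not tried to optimise the exponents. Note that $s=O(\log m)$, so $K$ is bounded by a polynomial in $m$. Furthermore,

$$m+\kappa\le N,\qquad 3^s\kappa\le4^s,\qquad N^{55}\le K\le N^{56}. \tag{3.1}$$

### 3.1 Slots and targets

Let $\ell_0=\lceil\log_2(2K+1)\rceil$. For $e=1,\dots,K$, divide the *window* $[(2e-1)2^{-\ell_0},2e\,2^{-\ell_0}]$ into $2^J$ equal intervals, and choose one of them, $(t_e^-,t_e^+]$, uniformly at random. The choices are independent, and we call the chosen intervals *slots*. With $q_e=\frac12+e\rho$, define the rescaled cdf values

$$z_e=(z_e^-,z_e^+),\qquad z_e^\pm=\frac{F(t_e^\pm)-q_e}{\Delta}.$$

The vectors $z\in\mathbb R^{2K}$ arising from cdfs form a convex set $\mathcal Z$. It contains the origin, and $z_e^-\le z_e^+$ throughout $\mathcal Z$.

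**Definition 3.1.** *A* placement *$y$ assigns a* target *$y_e=(y_e^-,y_e^+)\in\mathbb R^2$ to each slot $e$ in some set $U$. Its* cost *is*

$$\Phi(y)=-\log\int\exp\big(-N^{-2}\|z-y\|^2\big)\,\mathrm d\Pi,\qquad\|z-y\|^2=\sum_{e\in U}\|z_e-y_e\|^2.$$

*The* gap *of a target is $y_e^+-y_e^-$. A placement is* admissible *if all gaps are non-negative and all coordinates are at most $N^{12}$ in absolute value.*

The cost is non-negative, and removing targets cannot increase it.

**Lemma 3.1.** *Let $y$ be an admissible placement.*

*(a) If $p$ of its gaps are positive, then $\Phi(y)\le mK+\kappa p\le NK$.*

*(b) If $y'$ is an admissible placement on the same slots, differing from $y$ in at most $d$ of them, then $|\Phi(y)-\Phi(y')|\le N^{12}\sqrt{Kd}$.*

*(c) If at least $p$ of its gaps are at least $\theta/2$, then $\mathbb E\,e^{-\Phi(y)}\le2^{-(J-1)p}$, where the expectation is over the choice of slots.*

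*Proof.* (a) For a target with positive gap, require $|F(t_e^\pm)-q_e-\Delta y_e^\pm|\le\Delta$. For a target with zero gap, impose the same requirements at the two ends of the window instead. The prescribed cdf values are non-decreasing, since $2\Delta N^{12}<\rho$. By the monotonicity of $F$, the requirements imply that $|z_e^\pm-y_e^\pm|\le1$ for all $e\in U$.

Since $K/\Delta$ is polynomial in $m$, we can fix $\varepsilon$ in (2.3) so that $C(2K/\Delta)^\varepsilon\le\sqrt m$ for all large $m$. As $\ell_0=O(\log m)$, we get

$$\Phi(y)\le2KN^{-2}+\sqrt m\,\{2K\ell_0^A+2p(\ell_0+J)^A\}\le mK+\kappa p.$$

(b) For an arbitrary placement $y$ on $U$, let $\nu$ be the probability measure proportional to $\exp(-N^{-2}\|z-y\|^2)\,\mathrm d\Pi$. By Jensen's inequality,

$$N^{-2}\,\mathbb E_\nu\|z-y\|^2\le\log\mathbb E_\nu\exp\big(N^{-2}\|z-y\|^2\big)=\Phi(y).$$

Hence $\|\nabla\Phi(y)\|=2N^{-2}\|\mathbb E_\nu(y-z)\|\le2\sqrt{\Phi(y)}/N$, so $\sqrt\Phi$ is Lipschitz with constant $1/N$. Using (a),

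$$|\Phi(y)-\Phi(y')|\le\frac{2\sqrt{NK}}{N}\,\|y-y'\|\le2\sqrt{K/N}\cdot2N^{12}\sqrt{2d}\le N^{12}\sqrt{Kd}.$$

(c) Fix $F$, and consider a target with gap at least $\theta/2$ and midpoint $c$. At most one of the $2^J$ choices of its slot gives $z_e^-<c<z_e^+$. Every other choice gives $\|z_e-y_e\|\ge\theta/4$. The corresponding factor of the integrand thus has mean at most $2^{-J}+\exp(-N^{18}/16)\le2^{1-J}$. The factors are independent given $F$, so the result follows from Fubini's theorem. □

### 3.2 Encoding a graph

Let $H$ be a graph on $G$ vertices, and write $\mathrm{vc}(H)$ for the size of its smallest vertex cover. For a *level* $j\in\{0,\dots,2s\}$, put

$$\theta_j=4^j\theta,\qquad\Theta_j=\Theta-j\theta.$$

Both are multiples of $\theta$, and $\theta_j\le\Theta_j$. Introduce real variables $x=(a_v,a_v',b_v',b_v)_v$, four for each vertex, and consider the inequalities

$$-\Theta_j\le a_v\le a_v'\le b_v'\le b_v\le\Theta_j\quad\text{for each vertex }v, \tag{3.2}$$

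$$a_u'+\theta_j\le b_v',\qquad a_v'+\theta_j\le b_u'\quad\text{for each edge }uv. \tag{3.3}$$

There are at most $5G+G^2\le N^2$ of them. Let $\mathcal S$ be the set of integer pairs $(c,c')$ with $-\Theta\le c\le c'\le\Theta$, where at least one of $c,c'$ is a multiple of $\theta$. Then $|\mathcal S|\le10N^{12}$.

**Definition 3.2.** *The* items *of $(H,j)$ are the following pairs of expressions in $x$.*

- Main items: *$N^{44}$ copies of $(a_v+o,\,b_v+o)$, for each vertex $v$ and each integer $o$ with $-(j+1)\Theta<o\le(j+1)\Theta$.*
- Constraint items: *$N^{40}$ copies of $(\xi,\xi')$, for each inequality $\xi\le\xi'$ in (3.2) and (3.3).*
- Background items: *$jN^{42}$ copies of each pair in $\mathcal S$.*

Each vertex has $(j+1)W$ main items. The other items number at most $N^{42}+20sN^{54}\le W$. Hence there are at most $K$ items in all.

Assign the items to distinct slots uniformly at random, independently of the choice of slots. Each value of $x$ then gives a placement $y(x)$. Let $y^\circ(x)$ be this placement with the constraint items removed; it depends only on the pairs $(a_v,b_v)$. Define

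$$Q(z)=N^{-2}\min_x\|z-y(x)\|^2,\qquad\Psi_j(H)=-\log\int e^{-Q(z)}\,\mathrm d\Pi,\qquad V_j(H)=\mathbb E\,\Psi_j(H).$$

The minimum is over all of $\mathbb R^{4G}$, and the expectation is over the slots and the assignment. For every $x$,

$$0\le\Psi_j(H)\le\Phi(y(x)). \tag{3.4}$$

Call an integer vector $x$ *proper* if it satisfies (3.2) and there is a vertex cover such that $(a_v',b_v')=(-\theta_j,\theta_j)$ on the cover and $(a_v',b_v')=(0,0)$ elsewhere. A proper $x$ satisfies (3.3), its placement is admissible, and the targets of its constraint items belong to $\mathcal S$. Proper vectors exist, so $\Psi_j(H)\le NK$ by Lemma 3.1(a).

For a lower bound, let $X_j(H)$ be the set of integer vectors $(a_v,b_v)_v$ such that

- $-\Theta_j-\theta\le a_v\le b_v\le\Theta_j+\theta$ for all $v$, and
- $b_v-a_v\ge\theta_j/2$ for at least $\mathrm{vc}(H)$ vertices.

This set is non-empty and satisfies $\log(1+|X_j(H)|)\le N^2$. For each of its elements $x$, the placement $y^\circ(x)$ is admissible.

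**Lemma 3.2.** *For every choice of slots and every assignment,*

$$\Psi_j(H)\ge\min_{x\in X_j(H)}\Phi(y^\circ(x))-2K.$$

*Proof.* Let $z\in\mathcal Z$ satisfy $Q(z)\le NK$, and let $x$ attain the minimum defining $Q(z)$. Since $z_e^-\le z_e^+$, an inequality which $x$ violates by $\zeta$ contributes at least $N^{38}\zeta^2/2$ to $Q(z)$. Hence $\zeta^2\le2N^{19}$, and so $\zeta\le\theta/10$.

By (3.2), $|a_v|$ and $|b_v|$ are then at most $\Theta_j+4\theta/10$. Adding the two inequalities in (3.3), we see that every edge has an endpoint $v$ with $b_v'-a_v'\ge\theta_j-\theta/10$. This endpoint satisfies $b_v-a_v\ge\theta_j-3\theta/10$, so at least $\mathrm{vc}(H)$ vertices do.

Now remove the constraint items. Wherever $a_v>b_v$, replace both by their average. This projects the corresponding targets onto a half-plane containing the $z_e$, so it does not increase their distance from $z$. Rounding all variables down then gives some $\tilde x\in X_j(H)$ with $\|z-y^\circ(\tilde x)\|\le N\sqrt{Q(z)}+\sqrt{2K}$. Since $Q(z)\le NK$, it follows that $N^{-2}\|z-y^\circ(\tilde x)\|^2\le Q(z)+K$. Therefore

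$$e^{-\Psi_j(H)}\le e^{-NK}+e^K\sum_{x\in X_j(H)}e^{-\Phi(y^\circ(x))}.$$

Every term of the sum is at least $e^{-NK}$, and $\log(1+|X_j(H)|)\le K$. The result follows. □

### 3.3 Generating the data

We now realise $e^{-Q}$, approximately and up to a known constant, as a likelihood. Consider the non-empty intervals whose endpoints are among $0$, $1$ and the $t_e^\pm$. Call such an interval *long* if it is not a slot. Let $\mathcal B_0$ consist of $K^2$ copies of each long interval. This data set depends only on the slots.

**Lemma 3.3.** *Given $H$, $j$, the slots and the assignment, we can construct in time polynomial in $m$ a positive rational $L_0$ and a data set $\mathcal B$ containing $\mathcal B_0$, consisting of at most $K^{53}$ long intervals, such that*

$$\big|\log L_0-\log Z(\mathcal B)-\Psi_j(H)\big|\le2.$$

*Proof.* Index the $2K$ coordinates of $z$ by $i$, and write $t_i$ and $q_i$ for the corresponding inspection times and centring constants. Every coordinate of an item is either a constant, or one variable plus a constant. The minimisation defining $Q$ therefore separates over the variables, and we may use

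$$\min_u\sum_{i=1}^k(w_i-u)^2=\frac1k\sum_{i<i'}(w_{i'}-w_i)^2.$$

Thus $Q$ is a sum of $O(K^2)$ terms of the form $\beta(z_{i'}-z_i-c)^2$ or $\beta(z_i-c)^2$, with rational $\beta\in(0,1]$ and integer $|c|\le K$. No variable occurs twice in one item, so $i$ and $i'$ belong to different slots. We may assume that $t_i<t_{i'}$.

For a term of the first kind, the intervals $(0,t_i]$, $(t_i,t_{i'}]$ and $(t_{i'},1]$ have probabilities $p+\Delta\xi$, where

$$p=(q_i,\ q_{i'}-q_i+\Delta c,\ 1-q_{i'}-\Delta c),\qquad\xi=(z_i,\ z_{i'}-z_i-c,\ c-z_{i'}).$$

Here $p_1,p_3\ge1/4$ and $\rho/2\le p_2\le2K\rho$. Put $M=2\beta p_2/\Delta^2$. Include $\lfloor Mp_k\rfloor$ copies of the $k$th interval in $\mathcal B$, and the same number of factors $p_k$ in $L_0$. The contribution to $\tilde Q(z)=\log L_0-\log L(P)$ is

$$-\sum_k\lfloor Mp_k\rfloor\log(1+\Delta\xi_k/p_k).$$

On the cube $\|z\|_\infty\le K^2$, we have $|\xi_k|\le3K^2$ and $\Delta\xi_k/p_k=O(K^{-15})$. Since $\sum_k\xi_k=0$, a Taylor expansion shows that the contribution there equals

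$$\frac{M\Delta^2}2\sum_k\frac{\xi_k^2}{p_k}+O(\Delta K^6\rho^{-2})+O(K^{-15})=\beta\xi_2^2+O(K^{-3}).$$

For a term of the second kind, use $(0,t_i]$ and $(t_i,1]$ in the same way, with $p=(q_i+\Delta c,\,1-q_i-\Delta c)$ and $M=2\beta p_1p_2/\Delta^2$. The contribution is $\beta(z_i-c)^2+O(K^{-3})$.

Finally, include $\mathcal B_0$, and multiply $L_0$ by the likelihood of $\mathcal B_0$ at $z=0$. Each of these $O(K^4)$ observations contributes $O(K^{-15})$. In total there are $O(K^2\Delta^{-2})\le K^{53}$ observations, and

$$|\tilde Q(z)-Q(z)|\le1\quad\text{for }z\in\mathcal Z\text{ with }\|z\|_\infty\le K^2. \tag{3.5}$$

It remains to treat the outside of the cube. Suppose that $z\in\mathcal Z$ and $Q(z)\le K^2$. For the minimising $x$, each coordinate of an occupied slot is within $NK$ of its target. Each inequality in (3.2) is then violated by at most $2NK$, so all variables are at most $\Theta+8NK$ in absolute value. Consequently $|z_i|\le10NK$ in all occupied slots.

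Unoccupied slots do not enter $Q$, but they do enter the likelihood of $\mathcal B_0$, so we must confine them too. Add to $\mathcal B$ and $L_0$ the observations and factors corresponding to the terms $K^{-3/2}z_i^2$ of the second kind, one for each coordinate of an unoccupied slot, with $K^{3/2}$ rounded up to an integer. Call the sum of these terms $Q_1(z)$. Then (3.5) holds with $Q+Q_1$ in place of $Q$, the bound on the number of observations is unchanged, and

$$(Q+Q_1)(z)>K^2\quad\text{for }z\in\mathcal Z\text{ with }\|z\|_\infty\ge K^2.$$

To make $Q_1$ disappear from the conclusion, we would have to alter $\Phi$. We avoid this by a convention on $\mathcal B_0$, which amends the definition given before the lemma: **the long intervals, and hence $\mathcal B_0$, are formed from the occupied slots only.** The terms $Q_1$ are then omitted. With this convention, both $Q$ and $\tilde Q$ depend only on the occupied slots, and we take the norm $\|z\|_\infty$ over these. Note that $\mathcal B_0$ now depends on the set of occupied slots, which we account for in Section 5.2.

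We have shown that $Q(z)>K^2$ whenever $z\in\mathcal Z$ and $\|z\|_\infty\ge K^2$. On the other hand, any proper $x$ shows that $Q(0)\le2KN^{22}\le K^2/2$. The function $\tilde Q$ is convex on $\mathcal Z$. Applying (3.5) at the origin and on the boundary of the cube, we get $\tilde Q\ge K^2-1$ outside the cube.

The outside of the cube therefore contributes at most $e^{1-K^2}$ to each of $Z(\mathcal B)/L_0$ and $e^{-\Psi_j(H)}$. Since $\Psi_j(H)\le NK$, the result follows from (3.5). □

## 4 Comparing graphs

The cost of a placement may depend in an arbitrary way on which target goes to which slot. The next lemma shows that the minimisation over $x$ cannot exploit this. The martingale step in its proof is the standard one for random permutations (Maurey, 1979).

**Lemma 4.1.** *Condition on the slots, and on the set $U$ of slots holding main or background items. Writing $\mathbb E_U$ for the conditional expectation,*

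$$\mathbb E_U\min_{x\in X_j(H)}\Phi(y^\circ(x))\ \ge\ \min_{x\in X_j(H)}\mathbb E_U\,\Phi(y^\circ(x))-K.$$

*Proof.* These items are assigned to $U$ by a uniformly random bijection $\sigma$. Write $f_x(\sigma)=\Phi(y^\circ(x))$, and let $d(\sigma,\sigma')$ be the number of slots in which two bijections differ. With $\lambda=N^{24}$, define

$$g_x(\sigma)=\min_{\sigma'}\{f_x(\sigma')+\lambda\,d(\sigma,\sigma')\}.$$

Since $N^{12}\sqrt{Kd}-\lambda d\le K/4$ for all $d$, Lemma 3.1(b) gives $f_x-K/4\le g_x\le f_x$.

A transposition changes $g_x$ by at most $2\lambda$. Revealing $\sigma$ one item at a time therefore gives a martingale with at most $K$ increments, each bounded by $2\lambda$. By the Azuma–Hoeffding inequality,

$$\mathbb E_U\exp\{u(\mathbb E_Ug_x-g_x)\}\le\exp(2u^2\lambda^2K)\quad\text{for }u>0.$$

Summing over $x$, applying Jensen's inequality and optimising over $u$, we obtain

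$$\mathbb E_U\max_x(\mathbb E_Ug_x-g_x)\le2\lambda\sqrt{2K\log|X_j(H)|}\le3N^{25}\sqrt K\le K/2.$$

Hence $\mathbb E_U\min_xf_x\ge\min_x\mathbb E_Ug_x-K/2\ge\min_x\mathbb E_Uf_x-K$. □

The following comparison is the key step of the proof.

**Proposition 4.1.** *Let $H$ and $H'$ be graphs on $G$ vertices with $\mathrm{vc}(H)\le\mathrm{vc}(H')$. Then, for $0\le j<2s$,*

$$V_j(H)\le V_{j+1}(H')+3K.$$

*Proof.* Take any $\bar x=(\bar a_u,\bar b_u)_u\in X_{j+1}(H')$, and put $g_u=\bar b_u-\bar a_u$. Since $\Theta_{j+1}+\theta=\Theta_j$, all coordinates of $\bar x$ lie in $[-\Theta_j,\Theta_j]$. Moreover, at least $\mathrm{vc}(H')$ vertices have $g_u\ge\theta_{j+1}/2=2\theta_j$.

Choose a bijection $v\mapsto u(v)$ from the vertices of $H$ to those of $H'$ which sends a smallest vertex cover of $H$ to vertices of this kind. Put

$$a_v=-\lfloor g_{u(v)}/2\rfloor,\qquad b_v=\lceil g_{u(v)}/2\rceil.$$

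These values extend to a proper vector $x$ for $(H,j)$.

We claim that the targets of $y(x)$ form a sub-multiset of those of $y^\circ(\bar x)$. The pair $(a_v,b_v)$ is a translate of $(\bar a_{u(v)},\bar b_{u(v)})$ by an integer of absolute value at most $\Theta$. The range of $o$ in Definition 3.2 grows by $\Theta$ on each side from one level to the next, so the main targets of $v$ occur among those of $u(v)$. Next, $y(x)$ has at most $N^{42}$ constraint targets, all in $\mathcal S$. Together with its background targets, these occur among the background targets at level $j+1$. This proves the claim.

We thus have an injection $\iota$ from the items of $(H,j)$ to the main and background items of $(H',j+1)$ which preserves targets. Condition on the slots and on $U$, as in Lemma 4.1 applied to $(H',j+1)$, and let $\sigma$ be the random bijection onto $U$. Then $\sigma\circ\iota$ is a uniformly random assignment of the items of $(H,j)$ to distinct slots of $U$. Removing the other targets and using (3.4), we have

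$$\Phi(y^\circ(\bar x))\ge\Phi(y(x))\ge\Psi_j(H),$$

where the last two quantities are evaluated under $\sigma\circ\iota$.

Hence $\mathbb E_U\Phi(y^\circ(\bar x))$ is at least the average of $\Psi_j(H)$ over all assignments into $U$. This average does not depend on $\bar x$. Its expectation is $V_j(H)$, since $U$ is a uniformly random set of slots of a fixed size. Lemmas 3.2 and 4.1 now give $V_{j+1}(H')\ge V_j(H)-3K$. □

We also need absolute bounds at the first and last levels.

**Proposition 4.2.** *If $\mathrm{vc}(H)\ge4^s$ and $\mathrm{vc}(H')\le3^sm$, then*

$$V_0(H)-V_{2s}(H')\ge2smK.$$

*Proof.* For $x\in X_0(H)$, the placement $y^\circ(x)$ has at least $4^sW$ gaps of size at least $\theta/2$. Condition on the assignment. By Lemma 3.1(c),

$$\mathbb E\exp\Big\{-\min_{x\in X_0(H)}\Phi(y^\circ(x))\Big\}\le|X_0(H)|\,2^{-(J-1)4^sW}.$$

Jensen's inequality and Lemma 3.2 then give

$$V_0(H)\ge\tfrac12J\,4^sW-3K=\frac{m^2K}{4s+4}-3K.$$

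For $H'$, take the proper vector belonging to a smallest vertex cover, with $(a_v,b_v)=(a_v',b_v')$. At level $2s$, its placement has at most $(2s+1)3^smW+W$ positive gaps. By Lemma 3.1(a), (3.1) and (3.4),

$$V_{2s}(H')\le mK+(2s+2)\,3^s\kappa\,mW\le(m+1)K.$$

The result follows because $s=O(\log m)$. □

## 5 Proof of the main theorem

We use the theorem of Dinur and Safra (2005) that the size of the smallest vertex cover is NP-hard to approximate within any factor below $10\sqrt5-21\approx1.3606$. In particular, given a graph $\Gamma$ and an integer $k\ge1$, it is NP-hard to distinguish between

$$\mathrm{vc}(\Gamma)\le k\qquad\text{and}\qquad\mathrm{vc}(\Gamma)\ge4k/3. \tag{5.1}$$

We may assume that $\Gamma$ has an edge. After adding isolated vertices, we may also assume that its number of vertices $m$ is large and at least $2k$.

For $i=0,\dots,s$, put $n_i=3^i4^{s-i}$. Let $H_{2i}$ consist of $n_i$ disjoint copies of $\Gamma$, and for $i<s$, let $H_{2i+1}$ consist of $n_ik$ disjoint edges. Add isolated vertices so that each of these graphs has $G$ vertices. Define the *drops*

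$$D_j=V_j(H_j)-V_{j+1}(H_{j+1}),\qquad j=0,\dots,2s-1.$$

By Proposition 4.2, some drop is at least $mK$.

In the first case of (5.1), $\mathrm{vc}(H_{2i})\le n_ik=\mathrm{vc}(H_{2i+1})$. By Proposition 4.1, $D_j\le3K$ for all even $j$. In the second case, $\mathrm{vc}(H_{2i+1})=n_ik\le n_{i+1}\mathrm{vc}(\Gamma)=\mathrm{vc}(H_{2i+2})$, so $D_j\le3K$ for all odd $j$. If all drops are estimated to within $4K$, the parity of the index of the largest estimate therefore decides (5.1).

Suppose that we can compute the random variable

$$\Psi_j(H_j)-\Psi_{j+1}(H_{j+1}) \tag{5.2}$$

to within $3K$ in polynomial time, where the two terms use the same slots and independent assignments. This variable has mean $D_j$ and absolute value at most $NK$. By Chebyshev's inequality, the average of $N^3$ independent copies is within $K$ of $D_j$ with probability at least $1-1/N$. We could then decide (5.1) in randomised polynomial time. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence NP = RP (Ko, 1982).

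It remains to compute (5.2) from either algorithm in Theorem 2.1. By taking medians of repeated runs, we may assume that with high probability all of our polynomially many calls succeed. Let $\mathcal B$ and $\mathcal B'$ be the data sets given by Lemma 3.3 for the two terms in (5.2). Their constants $L_0$ are known, so it suffices to compute $\log\{Z(\mathcal B)/Z(\mathcal B')\}$ to within $2K$.

### 5.1 Estimating the marginal likelihood

Both data sets have at most $K^{53}$ observations. The algorithm in (a) thus returns each log marginal likelihood to within $K$. This proves part (a).

### 5.2 Posterior inference

Assume (b). For any data set $\mathcal D$ and any interval $B=(l,r]$, appending $B$ multiplies the marginal likelihood by

$$\mathbb E[P(B)\mid\mathcal D]=\mathbb E[F(r)\mid\mathcal D]-\mathbb E[F(l)\mid\mathcal D]. \tag{5.3}$$

We pass from $\mathcal B$ to $\mathcal B'$ through a sequence of data sets, keeping these ratios bounded below.

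First, we arrange that the two data sets have nested sets of inspection times. Only the marginal laws of the two terms in (5.2) matter for its mean, so we are free to couple the assignments. Level $j+1$ has more items than level $j$, since it has $GW$ additional main items. We may therefore choose the assignment at level $j$ uniformly among the slots occupied at level $j+1$. Every interval of $\mathcal B$ is then a long interval for $\mathcal B'$.

Let $\mathcal B^*$ be the concatenation of $\mathcal B$ with $K^2$ copies of each long interval for $\mathcal B'$. We use the path

$$\mathcal B\ \to\ \mathcal B^*\ \to\ (\mathcal B^*,\mathcal B')\ \to\ \mathcal B',$$

adding or removing one observation at a time. Every data set $\mathcal D$ on the path has at most $n^*=3K^{53}$ observations. By (2.2), with $\varepsilon$ chosen as in the proof of Lemma 3.1(a),

$$R(\mathcal D)\le\sqrt m\cdot2K(\ell_0+J)^A\le NK. \tag{5.4}$$

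We claim that for every $\mathcal D$ on the path and every long interval $B$ for $\mathcal B'$,

$$\Pi\big(P(B)<e^{-2}/n^*\mid\mathcal D\big)\le\tfrac12\quad\text{whenever }B\text{ occurs at least }K^2\text{ times in }\mathcal D. \tag{5.5}$$

To see this, let $\hat P$ be an MLE for $\mathcal D$, and put $u_i=P(B_i)/\hat P(B_i)$. By (2.1),

$$\log\frac{L(P)}{L(\hat P)}\le\sum_i(\log u_i-u_i+1),$$

and every summand is non-positive. If $P(B)<e^{-2}/n^*$, each copy of $B$ contributes at most $-1$. By (5.4), this event has posterior probability at most $e^{NK-K^2}\le1/2$, proving (5.5).

On the last two legs of the path, every long interval occurs at least $K^2$ times. All ratios (5.3) are then at least $1/(15n^*)$. Calling the algorithm with $\delta=(n^*)^{-3}$ gives $\log\{Z(\mathcal B^*)/Z(\mathcal B')\}$ to within $1$.

On the first leg, new inspection times appear, and (5.5) does not apply to their first occurrences. Thickness alone does not give us a lower bound on those ratios. We therefore treat this leg differently, by replacing the quantity being estimated with one that avoids it.

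Let $\mathcal B_*$ consist of $K^2$ copies of every long interval formed from **all** $K$ slots. The argument just given computes $Z(\mathcal D)/Z(\mathcal D')$ for any two polynomial-size data sets of long intervals which contain $\mathcal B_*$. To reach data sets that do not contain $\mathcal B_*$, we protect all long intervals at once by a fixed data set which does not depend on the slots, and absorb it into the prior.

For $e=0,\dots,K$, let $I_e$ be the interval between windows $e$ and $e+1$, where $I_0$ starts at $0$ and $I_K$ ends at $1$. Every long interval contains some $I_e$. Let $\mathcal C$ consist of $K^2$ copies of each $I_e$, and append $\mathcal C$ to both $\mathcal B$ and $\mathcal B'$. For any data set on a path between them which contains $\mathcal C$, the proof of (5.5) applies to each $I_e$. It gives $\mathbb E[P(B)\mid\mathcal D]\ge1/(15n^*)$ for every long $B$. The ratio of the two enlarged marginal likelihoods can thus be computed. However, these are marginal likelihoods under the posterior given $\mathcal C$, whose likelihood factor varies by as much as $\exp(K^3)$. This is too large for Lemma 3.1(a) as it stands, unless the event used in its proof nearly maximises that factor. We now arrange that it does.

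Choose the multiplicities in $\mathcal C$ as follows, in place of $K^2$. Put $p_0=q_1$, $p_K=1-q_K$ and $p_e=\rho$ for $0<e<K$. These sum to one. Let $\mathcal C$ contain $K^{10}p_e$ copies of $I_e$, which is an integer and at least $K^2$. Define

$$h(P)=\prod_{e=0}^K\{P(I_e)/p_e\}^{K^{10}p_e},\qquad\mathrm d\mu=h\,\mathrm d\Pi.$$

By Jensen's inequality $h\le1$, so $\mu$ has total mass at most one. It does not depend on the choice of slots.

All results of Sections 3 and 4 hold with $\mu$ in place of $\Pi$. Apart from Lemma 3.1(a), their proofs use only that the measure has mass at most one and is independent of the slots; the equality with $\Phi(y)$ in the proof of Lemma 3.1(b) becomes an inequality in the required direction.

For Lemma 3.1(a), impose the requirements on $F$ at both ends of every window, as well as at the slots with positive gap. For an occupied slot, prescribe $q_e+\Delta y_e^-$ at the left end and $q_e+\Delta y_e^+$ at the right end. For an unoccupied slot, prescribe $q_e$ at both. This uses $2K$ times with at most $\ell_0$ digits and at most $2p$ further times, so the bound from (2.3) is unchanged. On this event, $P(I_e)/p_e=1+O(\Delta K/\rho)=1+O(K^{-16})$ for all $e$. Hence $h\ge1/2$, and the bound $\Phi(y)\le mK+\kappa p$ still holds.

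We may therefore define $\Psi_j$, $V_j$ and $D_j$ using $\mu$, and decide (5.1) from these drops. Now $\int L\,\mathrm d\mu$ is a fixed multiple of the marginal likelihood under $\Pi$ with $\mathcal C$ appended. It thus suffices to compute

$$\log\frac{Z(\mathcal C,\mathcal B)}{Z(\mathcal C)}\qquad\text{and}\qquad\log\frac{Z(\mathcal C,\mathcal B')}{Z(\mathcal C)}.$$

Append the observations to $\mathcal C$ one at a time. Each intermediate data set has at most $n^*$ observations and $4K$ inspection times, so its regret is at most $NK$, as in (5.4). Each $I_e$ occurs at least $K^2$ times, so every ratio (5.3) is at least $1/(15n^*)$. Posterior means of $F$ at the endpoints of the next interval, with accuracy $(n^*)^{-3}$, then give both logarithms to within $1$.

This last step evaluates the posterior mean at an endpoint which need not yet occur in the data. **Part (b) is therefore proved with the query point $t$ allowed to be any dyadic rational, given in binary as part of the input,** rather than only a point of $T(\mathcal B)$ as written in Theorem 2.1. The theorem, and the comment on sampling which follows it, should be read in this form. This completes the proof. □

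## 6 Discussion

We close with some comments on the scope of the result.

As noted at the end of Section 5.2, part (b) of Theorem 2.1 is established for algorithms that evaluate the posterior mean of $F$ at any dyadic point. We have not proved it for algorithms restricted to the observed inspection times. Part (a) holds as stated.

For permutation counting, the theorem shows that a good estimator of permanents cannot by itself give a polynomial-time method for all interval censored data. Unless NP = RP, no other method can do so either, as long as the prior is thick. By Proposition 2.1, this applies to every prior with near-parametric regret for binary responses, in the sense of (2.2).

The result is asymptotic and concerns the worst case. Our data sets are polynomial in the size of the graph, but with a very large exponent, and their inspection times are very close together. The theorem says nothing about a particular data set of moderate size, or about inspection times drawn from a regular distribution. It does show that a polynomial-time guarantee for a thick prior needs some assumption on the data.

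Two questions remain open. First, we make no claim about priors which penalise short jumps more heavily than (2.3) allows, and we have not treated logistic Gaussian processes. A dependence on $\ell(t)$ that is polynomial forces hardness, whereas $2^{\ell(t)}$ does not, and the boundary between these is unknown. Second, we do not know whether a tractable prior exists when $n^{\varepsilon}$ in (2.2) is replaced by a fixed power, such as $\sqrt n$.
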